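# A short proof of the FracMinHash confidence interval for mutation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** FracMinHash sketches make it possible to compare long sequences through a small random sample of their $k$-mers. Rahman Hera, Pierce and Koslicki showed that, under a simple mutation model without repeated $k$-mers or spurious matches, the containment index of two sketches yields an asymptotic confidence interval for the mutation rate. In this paper, we give a short, self-contained proof of that theorem in its original regime: the $k$-mer size, scale factor and mutation rate are fixed, and the length tends to infinity. The coverage probability comes from a single sum of bounded, locally dependent terms. The existence and uniqueness of the endpoints come from a geometric series, with no differentiation. They hold at every sequence length, provided the observed containment lies strictly between 0 and 1. We show that this proviso is necessary, and that it holds with probability tending to one.

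## 1 Introduction

Large sequence collections are commonly compared through sketches, which are small summaries from which similarity can be estimated. MinHash [4] is the classical example, and Mash [9] uses it to estimate evolutionary distance. FracMinHash [8] instead retains every $k$-mer whose hash falls below a fixed threshold, so that larger inputs receive larger sketches. A mutation rate inferred from such sketches is affected by two sources of randomness: the positions that mutate, and the $k$-mers that are retained.

Blanca et al. [3] analyzed the first source. They computed the variance of the number of mutated $k$-mers, and used local dependence to prove its asymptotic normality. Rahman Hera, Pierce and Koslicki [12] (see also the journal version [13]) added the second source and obtained a confidence interval for the mutation rate [12, Theorem 8]. Later work has considered other similarity measures [10], insertions and deletions [11], repeats [16], and noisy reads [14]. We know of no other proof of the confidence interval theorem.

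The proof in [12] has several stages. It finds the mean of the estimator by integrating generating functions, approximates its variance by a Taylor expansion, and applies the delta method with the mutations held fixed. It then averages over the mutations, importing the variance formula and limit theorem of [3]. Finally, to show that the endpoints are well defined, it differentiates the test thresholds symbolically and expands the result for large length $L$.

Here, we replace these stages with two observations.

1. The variance expression that defines the interval has the form $p(1-p)^kW(1-p)$, where $W$ is a polynomial of degree less than $k$ with nonnegative coefficients. For an observed containment in $(0,1)$, this alone makes the test statistic strictly increasing in the mutation rate $p$, for every $L$.
2. Once the estimator is centered, its numerator is one sum of bounded terms that are independent at distance $k$. With the other parameters fixed and $L\to\infty$, one application of the central limit theorem handles mutation and sketching together.

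We use no result from [3] or [12]. The only outside tools are the law of large numbers, Slutsky's theorem, and the central limit theorem for independent summands.

The second observation combines known ideas: the local dependence used in [3], the usual centering of a ratio estimator [5], and Bernstein's blocks [1] as applied by Hoeffding and Robbins [7]. Inverting a test whose variance depends on the parameter goes back to Wilson [15]. To our knowledge, the first observation is new.

**A note on the statement.** Theorem 4 below is [12, Theorem 8], with "$L$ large enough" improved to "every $L$" in the claim about the endpoints. Three points of interpretation are needed.

- The equations for the endpoints are those of [12], but we exchange the names $p_{\rm low}$ and $p_{\rm high}$. As printed there, $p_{\rm low}$ is the larger root.
- We make explicit that the observed containment must lie in $(0,1)$. Otherwise the claim about the endpoints is false (Section 4).
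- A DNA string has at most $4^k$ distinct $k$-mers. A limit $L\to\infty$ with fixed $k$, here or in [12], must therefore refer to the model of mutated $k$-spans recalled in Section 3.1, which is defined for all $L$.

## 2 FracMinHash and its expectation

We first recall the estimator and explain its normalization.

### 2.1 Definitions and preliminaries

Let $h$ be an ideal hash function, whose values are independent and uniform on $[0,1]$. For a *scale factor* $0<s<1$, the sketch of a finite set $A$ is $\mathbf{FRAC}_s(A)=\{h(a): a\in A,\ h(a)\le s\}$. Suppose $|A|=L\ge1$, and write

$$X=|\mathbf{FRAC}_s(A)|\sim\mathrm{Binom}(L,s),\qquad b=\Pr[X>0]=1-(1-s)^L .$$

The *fractional containment index* of $A$ in a finite set $B$ is

$$C_{\rm frac}=C_{\rm frac}(A,B)=\frac{|\mathbf{FRAC}_s(A)\cap\mathbf{FRAC}_s(B)|}{bX}. \tag{1}$$

Ratios with denominator $X$ are taken to be $0$ when $X=0$.

### 2.2 Mean of $C_{\rm frac}(A,B)$

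The factor $b$ removes the bias [8,12]. This fact is not needed later, but a standard symmetry argument from sampling theory proves it at once.

**Theorem 1.** *For $0<s<1$ and finite sets $A\ne\emptyset$ and $B$, we have $\mathrm E[C_{\rm frac}(A,B)]=|A\cap B|/|A|$.*

*Proof.* The variables $\mathbb 1_{h(a)\le s}/X$, for $a\in A$, are identically distributed and sum to $\mathbb 1_{X>0}$. Each therefore has mean $b/|A|$. Sum over $a\in A\cap B$ and divide by $b$. ■

## 3 Statistics of $C_{\rm frac}(A,B)$ under the simple mutation model

We now take $A$ and $B$ to be the $k$-mer sets of a sequence and of its mutated copy.

### 3.1 Preliminaries

In the *simple mutation model* [3,12], each of the positions $1,\dots,L+k-1$ is mutated independently with probability $p$. The *$k$-spans* are the sets $K_i=\{i,\dots,i+k-1\}$ for $1\le i\le L$. Let $I_i$ indicate that $K_i$ contains no mutated position, and let $N=\sum_i(1-I_i)$ be the number of mutated spans. We abbreviate

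$$r=1-p,\qquad \theta=r^k=\mathrm E[I_i],\qquad q=1-\theta .$$

The model excludes repeats and spurious matches. Thus the $L$ spans represent distinct elements of $A$, and the $i$th belongs to $B$ exactly when $I_i=1$. Let $H_i$ indicate that the $i$th element is retained in the sketch. The $H_i$ are independent Bernoulli$(s)$ variables, independent of the mutations, and (1) becomes

$$C_{\rm frac}=\frac{\sum_i H_iI_i}{bX},\qquad X=\sum_i H_i. \tag{2}$$

The interval of [12] is built from the function $\sigma=\sigma(p)\ge0$ defined on $[0,1]$ by

$$\sigma^2=\frac{1-s}{sL^3b^2}\left(L\,\mathrm E_p[N]-\mathrm E_p[N^2]\right)+\frac{1}{L^2}\mathrm{Var}_p(N). \tag{3}$$

We use (3) only as a definition, and do not need it to be the exact variance of $C_{\rm frac}$. Note that $\sigma(0)=\sigma(1)=0$. For $0<\alpha<1$, put $z_\alpha=\Phi^{-1}(1-\alpha/2)>0$, where $\Phi$ is the standard normal distribution function.

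### 3.2 Shape of the variance

The following property of $\sigma$ is all that is needed to locate the endpoints.

**Theorem 2.** *Let $L,k\ge1$ and $0<s<1$. Then $\sigma$ is continuous and positive on $(0,1)$. As $p$ increases through $(0,1)$, the ratio $\theta/\sigma$ decreases strictly from $\infty$ to $0$, and $q/\sigma$ increases strictly from $0$ to $\infty$.*

*Proof.* See Appendix A.1.

### 3.3 Hypothesis test and confidence interval

The next result gives the hypothesis test that we will invert.

**Theorem 3.** *Fix $k\ge1$ and $s,p\in(0,1)$. Under the simple mutation model, as $L\to\infty$, we have $\sigma=\Theta(L^{-1/2})$ and*

$$\frac{C_{\rm frac}-(1-p)^k}{\sigma(p)}\xrightarrow{\ \mathscr D\ }\mathscr N(0,1).$$

*Proof.* See Appendix A.1.

The main theorem now follows in a few lines.

**Theorem 4.** *Fix $k\ge1$ and $s,\alpha\in(0,1)$.*

*(i) For every $L\ge1$ and every $c\in(0,1)$, each of the equations*

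$$c=(1-p_{\rm low})^k-z_\alpha\,\sigma(p_{\rm low}),\qquad c=(1-p_{\rm high})^k+z_\alpha\,\sigma(p_{\rm high}) \tag{4}$$

*has exactly one solution in $[0,1]$, and $0<p_{\rm low}<p_{\rm high}<1$.*

*(ii) Under the simple mutation model with a fixed rate $p\in(0,1)$, we have $\Pr[0<C_{\rm frac}<1]\to1$ as $L\to\infty$. The endpoints obtained from $c=C_{\rm frac}$, defined arbitrarily when $C_{\rm frac}\notin(0,1)$, satisfy*

$$\lim_{L\to\infty}\Pr[p_{\rm low}\le p\le p_{\rm high}]=1-\alpha .$$

*The same limit holds conditionally on $A\ne B$ and $A\cap B\ne\emptyset$, that is, on $0<N<L$.*

*Proof.* (i) Neither $0$ nor $1$ solves either equation, since $\sigma$ vanishes there and $0<c<1$. On $(0,1)$, consider the test statistic

$$T_c(p)=\frac{c-\theta}{\sigma}=c\,\frac q\sigma-(1-c)\,\frac\theta\sigma .$$

By Theorem 2, $T_c$ is continuous and increases strictly from $-\infty$ to $\infty$. The equations (4) say that $T_c(p_{\rm low})=-z_\alpha$ and $T_c(p_{\rm high})=z_\alpha$. This proves (i), and also shows that

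$$p_{\rm low}\le p\le p_{\rm high}\iff |T_c(p)|\le z_\alpha. \tag{5}$$

(ii) By Theorem 3, $C_{\rm frac}\to\theta\in(0,1)$ in probability. Hence, with probability tending to one, $0<C_{\rm frac}<1$ and (5) applies with $c=C_{\rm frac}$. By Theorem 3 again, the probability of the right side of (5) tends to $1-\alpha$.

Finally, $N\in\{0,L\}$ forces $C_{\rm frac}\in\{0,1/b\}$, which lies outside $(0,1)$. So $\Pr[0<N<L]\to1$, and conditioning on this event does not change the limit. ■

## 4 Corner cases

Theorem 2 also shows that the condition $0<c<1$ cannot be dropped, for any $L$.

- If $c=0$, the first equation of (4) has two solutions: $p=1$, and the point where $\theta/\sigma=z_\alpha$. The second has no solution in $(0,1)$.
- If $c=1$, the second equation has two solutions: $p=0$, and the point where $q/\sigma=z_\alpha$. The first has no solution in $(0,1)$.
- If $c>1$, the first equation has no solution. This case can occur, since $C_{\rm frac}=1/b$ when the sketch is nonempty and contains only unmutated $k$-mers.

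The same theorem explains why it is easier to study $T_c$ than the thresholds $\theta\pm z_\alpha\sigma$, whose monotonicity is the route taken in [12]. The upper threshold equals $1$ at $p=0$ and $0$ at $p=1$, yet it exceeds $1$ for small $p>0$, where $q/\sigma<z_\alpha$. The lower threshold has the same end values, yet it is negative for $p$ just below $1$. Neither is therefore monotone on $(0,1)$, for any $L$. An expansion of their derivatives at fixed $p$ needs a further argument near $0$ and $1$, whereas $T_c$ is monotone on the whole range.

## 5 Conclusions

The FracMinHash confidence interval rests on two elementary facts: the centered numerator of the estimator is a locally dependent sum, and the variance expression is a nonnegative combination of the terms $p(1-p)^m$ with $k\le m<2k$. The second fact also has a practical consequence. For any length and any observed containment in $(0,1)$, bisection on $T_c$ is guaranteed to converge to each endpoint. The coverage statement remains asymptotic, with $k$, $s$ and $p$ fixed, as in [12].

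## References

1. S. Bernstein. Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Mathematische Annalen*, 97:1–59, 1927.
2. P. Billingsley. *Probability and Measure*, 3rd edition. Wiley, 1995.
3. A. Blanca, R. S. Harris, D. Koslicki, and P. Medvedev. The statistics of k-mers from a sequence undergoing a simple mutation process without spurious matches. *Journal of Computational Biology*, 29(2):155–168, 2022.
4. A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29. IEEE, 1997.
5. W. G. Cochran. *Sampling Techniques*, 3rd edition. Wiley, 1977.
6. R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.
7. W. Hoeffding and H. Robbins. The central limit theorem for dependent random variables. *Duke Mathematical Journal*, 15(3):773–780, 1948.
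8. L. Irber, P. T. Brooks, T. Reiter, N. T. Pierce-Ward, M. Rahman Hera, D. Koslicki, and C. T. Brown. Lightweight compositional analysis of metagenomes with FracMinHash and minimum metagenome covers. *bioRxiv* 2022.01.11.475838, 2022.
9. B. D. Ondov, T. J. Treangen, P. Melsted, A. B. Mallonee, N. H. Bergman, S. Koren, and A. M. Phillippy. Mash: fast genome and metagenome distance estimation using MinHash. *Genome Biology*, 17:132, 2016.
10. M. Rahman Hera and D. Koslicki. Cosine similarity estimation using FracMinHash: theoretical analysis, safety conditions, and implementation. In *WABI 2024*, LIPIcs 312, article 6, 2024.
11. M. Rahman Hera, P. Medvedev, D. Koslicki, and A. Blanca. Estimation of substitution and indel rates via k-mer statistics. In *WABI 2025*, LIPIcs 344, article 16, 2025.
12. M. Rahman Hera, T. Pierce, and D. Koslicki. Debiasing FracMinHash and deriving confidence intervals for mutation rates across a wide range of evolutionary distances. Preprint, *bioRxiv* 2022.01.11.475870. Our theorem numbers and comments refer to the preprint.
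13. M. Rahman Hera, N. T. Pierce-Ward, and D. Koslicki. Deriving confidence intervals for mutation rates across a wide range of evolutionary distances using FracMinHash. *Genome Research*, 33(7):1061–1068, 2023.
14. S. P. S. Rathore and N. Kashyap. Estimators for substitution rates in genomes from read data. arXiv:2601.07546, 2026.
15. E. B. Wilson. Probable inference, the law of succession, and statistical inference. *Journal of the American Statistical Association*, 22(158):209–212, 1927.
16. H. Wu, A. Blanca, and P. Medvedev. A k-mer-based estimator of the substitution rate between repetitive sequences. In *WABI 2025*, LIPIcs 344, article 20, 2025.

## A Appendix

### A.1 Theorems and proofs

**Theorem 2.** *Let $L,k\ge1$ and $0<s<1$. Then $\sigma$ is continuous and positive on $(0,1)$. As $p$ increases through $(0,1)$, the ratio $\theta/\sigma$ decreases strictly from $\infty$ to $0$, and $q/\sigma$ increases strictly from $0$ to $\infty$.*

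*Proof.* The spans $K_i$ and $K_j$ together cover $k+d$ positions, where $d=\min(|i-j|,k)$. Hence $\mathrm E[I_iI_j]=r^{k+d}$, and

$$\mathrm E[I_i(1-I_j)]=r^k-r^{k+d}=p\,r^k\sum_{0\le m<d}r^m,$$

$$\mathrm{Cov}(I_i,I_j)=r^{k+d}-r^{2k}=p\,r^k\sum_{d\le m<k}r^m .$$

Summing over all $i,j$ gives $\mathrm E[(L-N)N]$ and $\mathrm{Var}(N)$ respectively, which are the two moments in (3). Therefore

$$\sigma^2=p\,r^k\,W(r),$$

where $W$ is a polynomial of degree less than $k$ whose coefficients are nonnegative and independent of $p$. The covariances with $i=j$ give $W(0)>0$. In particular, $\sigma$ is continuous and positive on $(0,1)$.

Since $q=p(1+r+\dots+r^{k-1})$, we obtain

$$\frac{\sigma^2}{\theta^2}=p\cdot r^{-k}W(r),\qquad \frac{q^2}{\sigma^2}=q\cdot\left(r^{-1}+\dots+r^{-k}\right)\cdot\frac1{W(r)} .$$

Let $p$ increase from $0$ to $1$, so that $r$ decreases from $1$ to $0$. The factors $p$ and $q$ increase strictly from $0$ to $1$. The factors $r^{-k}W(r)$ and $r^{-1}+\dots+r^{-k}$ are nonzero, nonnegative combinations of negative powers of $r$, so they increase from finite positive values to $\infty$. The factor $1/W(r)$ is positive and nondecreasing. Both products thus increase strictly from $0$ to $\infty$. ■

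For the next proof, we use the bounded case of Lindeberg's central limit theorem ([2, Theorem 27.2], [6, Section 3.4]). Suppose that $Z_L$ is a finite sum of independent centered variables, each bounded in absolute value by a constant $\varepsilon_L$. If $\varepsilon_L\to0$ and $\mathrm{Var}(Z_L)\to1$, then $Z_L$ converges in distribution to $\mathscr N(0,1)$.

**Theorem 3.** *Fix $k\ge1$ and $s,p\in(0,1)$. Under the simple mutation model, as $L\to\infty$, we have $\sigma=\Theta(L^{-1/2})$ and*

$$\frac{C_{\rm frac}-(1-p)^k}{\sigma(p)}\xrightarrow{\ \mathscr D\ }\mathscr N(0,1).$$

*Proof.* Put $Y_i=H_i(I_i-\theta)$, $U=\sum_iY_i$ and $\tau^2=\mathrm{Var}(U)$. Each $Y_i$ is centered, satisfies $|Y_i|\le1$, and depends only on $H_i$ and the mutations in $K_i$.

We first compare $\tau$ with $\sigma$. We have $\mathrm E[Y_i^2]=s\theta q$, and $\mathrm E[Y_iY_j]=s^2\,\mathrm{Cov}(I_i,I_j)$ for $i\ne j$. Also, $L\,\mathrm E[N]-\mathrm E[N^2]=L^2\theta q-\mathrm{Var}(N)$. Consequently,

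$$\tau^2=s(1-s)L\theta q+s^2\,\mathrm{Var}(N),$$

$$(sL\sigma)^2=\frac{s(1-s)}{b^2}\left(L\theta q-\frac{\mathrm{Var}(N)}L\right)+s^2\,\mathrm{Var}(N).$$

Each span meets fewer than $2k$ spans, so $\mathrm{Var}(N)\le2kL$. As $b\to1$, it follows that $\tau^2=\Theta(L)$ and $sL\sigma/\tau\to1$. In particular, $\sigma=\Theta(L^{-1/2})$.

Next, we cut $U$ into independent blocks, as in [1,7]. Let $\ell=\lceil L^{1/3}\rceil$, with $L$ large enough that $\ell>k$. Let $R$ be the sum of the $Y_i$ with $i\bmod\ell\in\{0,\dots,k-1\}$. It has $O(L^{2/3})$ terms, each correlated with fewer than $2k$ terms, so $\mathrm E[R^2]=O(L^{2/3})=o(\tau^2)$.

The remaining indices form runs of length less than $\ell$, and spans from different runs are disjoint. Thus $U-R$ is a sum of independent centered variables, one for each run, each bounded in absolute value by $\ell=o(\tau)$. By the triangle inequality, its standard deviation is $\tau+o(\tau)$. Lindeberg's theorem therefore applies to $(U-R)/\tau$. Since $R/\tau\to0$ in probability, $U/\tau$ converges in distribution to $\mathscr N(0,1)$.

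Finally, on the event $X>0$, whose probability tends to one, (2) reads $C_{\rm frac}=U/(bX)+\theta/b$. Hence

$$\frac{C_{\rm frac}-\theta}{\sigma}=\frac U\tau\cdot\frac{\tau}{sL\sigma}\cdot\frac{sL}{bX}+\frac{\theta\,(1-s)^L}{b\,\sigma}.$$

The second factor tends to $1$, and the third tends to $1$ in probability by the law of large numbers. The last term is $O(\sqrt L\,(1-s)^L)$, which tends to $0$. Slutsky's theorem completes the proof. ■
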